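\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ham}{\mathsf{H}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\tenc}{\theta_{\mathrm{enc}}}
\newcommand{\tent}{\theta_{\mathrm{ent}}}
\newcommand{\tmix}{\theta_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Two Numbers per Graph: The Geometry of the Sorted QuIC Embedding from Ideal Circuits to Noisy Readout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which graphs the QuIC embedding of Miller and Lee keeps apart at a fixed $L_1$ resolution as the number $n$ of vertices grows. For bounded degree, generic angles, and an explicit weak-mixing condition, the embedding reduces to two numbers: the entropy and the varentropy of the output. Uniformly over all pairs of graphs, the distance between sorted distributions is, up to $o(1)$, the distance between the normal laws with these means and variances. Near the published angles, the condition holds up to degree five at one repetition and up to degree three at two.

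In this regime, $o(\sqrt n)$ edge edits become invisible, as does the difference between two independent random regular graphs, and only $O(\sqrt n)$ graphs can be pairwise separated. Both square-root bounds are attained.

With independent readout errors, a bounded number of edits becomes invisible without any weak-mixing condition. This holds at the published angles themselves, for every fixed degree bound and repetition count, and for all but countably many error rates. In particular, the distance between the two members of a Cai--F\"urer--Immerman pair tends to zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

A graph embedding is used through the distances between its values. Two graphs whose vectors differ by a vanishing amount are the same to any procedure of fixed precision. The expressiveness of an embedding therefore depends on the shape of its image as well as on injectivity.

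QuIC~\cite{quic} runs a fixed circuit with one qubit per vertex, sorts the $2^n$ output probabilities, and compares the resulting vectors in $L_1$. Miller and Lee report a roughly Zipf-like profile, and separation of Cai--F\"urer--Immerman (CFI) pairs~\cite{cfi} on up to 66 qubits. They identify sampling as the main obstacle to larger instances. This suggests a question that does not involve sampling: \emph{if all $2^n$ sorted probabilities were known exactly, how many of their degrees of freedom would be visible in $L_1$?}

This paper shows that, on bounded-degree graphs and in an explicit range of angles, at most two are. Once the bitstring labels are gone, only the law of the surprisal $-\log p(X)$ remains. We prove that this law is Gaussian in a sense strong enough to control the sorted vector in $L_1$. We treat the ideal circuit first and readout noise second.

\subsection{Contributions}

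\textbf{Ideal-circuit contributions.}
\begin{enumerate}
\item An asymptotic formula for the distance between any two embeddings, and for the shape of each one (Theorem~\ref{thm:main}).
\item A sharp $\sqrt n$ threshold for visible edits, a sharp capacity of $\frac12\log_2 n+O(1)$ bits, and the collapse of almost all regular graphs to one point (Section~\ref{sec:consequences}).
\end{enumerate}

\textbf{Noisy-readout contribution.}
\begin{enumerate}
\setcounter{enumi}{2}
\item Collapse of bounded edits, including CFI twists, for every degree bound and repetition count, with no restriction on the size of the mixer (Theorem~\ref{thm:noise}).
\end{enumerate}

\section{Related Work}\label{sec:related}

Two lines of work bear on our question: graph invariants computed by circuits, and the asymptotics of sorted distributions.

\subsection{Graph Invariants from Quantum Circuits}

Szegedy proposed QAOA energies as graph invariants and observed numerically that their gaps can be very small~\cite{szegedy}. Beasley and Montanaro reconstruct labeled graphs from QAOA and IQP samples. They also test finer invariants numerically, including multiplicities of output probabilities~\cite{beasley}.

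Miller and Lee state that the sorted one-repetition distribution is a complete invariant~\cite{quic}. Their argument proves injectivity for labeled statevectors. Distinct statevectors can share their sorted probabilities, so the last step needs more. We neither use nor settle exact completeness.

\subsection{Sorted Distributions and Shallow Circuits}

For i.i.d.\ sources, entropy and varentropy govern conversion between distributions to second order~\cite{kumagai}. Lemma~\ref{lem:sorted} is an elementary case of a theorem of Haagerup and St{\o}rmer~\cite{haagerup}, which also underlies the analysis of embezzlement in~\cite{vanluijk}. The insensitivity to edits found here is akin to embezzlement with a Zipf spectrum~\cite{vandam}.

Concentration of the Hamming weight is known for shallow circuits~\cite{anshu}. The surprisal is not a sum of local observables, and measurement can create long-range entanglement at constant depth~\cite{napp,watts,mcginley}. Its local structure therefore has to be proved.

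\subsection{Positioning This Work}

We know of no earlier description of the metric geometry of a sorted circuit embedding. Our results concern one fixed circuit and hold uniformly over graphs.

Several tools are adapted from elsewhere. The two-copy exchange comes from disagreement percolation~\cite{vandenberg}. The normal approximation follows the Stein-kernel method~\cite{chatterjee,nourdin}, with a parent Hamiltonian as generator; compare~\cite{bravyi}. Conditioning to obtain independent blocks follows Dobrushin and Tirozzi~\cite{dobrushin}. Perturbing a channel to remove correlations is familiar from coding and inference~\cite{macris,montanari}. We combine these with a transcendence argument that excludes lattice behavior under every boundary condition.

\section{Circuit and Sorted Distance}\label{sec:construction}

\textbf{Circuit.} Let $G=(V,E)$ have $n$ vertices, degrees $d_i$, and maximum degree $\Delta$. Write $R_P(\theta)=e^{-\I\theta P/2}$ and $\phi_i=\tenc d_i/\Delta$. The circuit of~\cite{quic} is $U=(U_{\mathrm{mix}}U_{\mathrm{ent}})^rU_{\mathrm{enc}}$, where
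\begin{gather*}
U_{\mathrm{enc}}=\bigotimes_i R_X(\phi_i),\qquad
U_{\mathrm{mix}}=\bigotimes_i R_X(\tmix),\\
U_{\mathrm{ent}}=\prod_{ij\in E}R_{ZZ}^{(i,j)}(\tent).
\end{gather*}

\textbf{Output.} Put $\psi=U|0^n\rangle$ and $p(x)=|\psi(x)|^2$. The embedding $\tilde p(G)$ lists these probabilities in non-increasing order, padded with zeros. We study
\[
D(G,G')=\|\tilde p(G)-\tilde p(G')\|_1 .
\]
For $X\sim p$, the \emph{surprisal} is $S=-\log p(X)$, with natural logarithms. Its mean $h_G$ is the entropy and its variance $v_G$ is the \emph{varentropy}. The normal density with mean $h$ and variance $v$ is $\N_{h,v}$.

\textbf{Graph classes.} Fix a set $\mathcal D$ of positive integers with maximum $\Delta\ge2$. Let $\G_n$ consist of the $n$-vertex graphs with maximum degree $\Delta$ and all degrees in $\mathcal D$. Constants may depend on $\mathcal D$, $r$, the angles, and the noise rate. All limits are uniform over $\G_n$.

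\subsection{Parameter Conditions}

\textbf{Generic angles.} The angles are \emph{generic} if $e^{\I\tenc}$, $e^{\I\tent}$, $e^{\I\tmix}$ are algebraically independent over $\Q$. Almost every triple is generic.

\textbf{Weak mixing.} Put $a=\max_{d\in\mathcal D}|\sin(\tenc d/\Delta)|$ and $b=|\sin\tmix|$, and set
\begin{align*}
q&=\tfrac{1+a}{2}(1+b)^r+\tfrac{1-a}{2}(1-b)^r-1,\\
q_\Delta&=(\Delta-2)^{\Delta-2}/(\Delta-1)^{\Delta-1},\qquad q_2=1 .
\end{align*}
\emph{Weak mixing} means $q<q_\Delta$. This open condition does not involve $\tent$, and it holds for any $\Delta$ and $r$ once $\tmix$ is small. Table~\ref{tab:range} evaluates it at the published angles.

\begin{table}[t]
\centering
\caption{Weak mixing at $(\tenc,\tent,\tmix)=(2.875,\,2.0,\,0.1)$.}
\label{tab:range}
\begin{tabular}{lcccc}
\toprule
Graphs & $r$ & Degrees covered & $q$ below & $q_\Delta$ above\\
\midrule
All & 1 & $\Delta\le5$ & 0.0999 & 0.1054\\
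All & 2 & $\Delta\le3$ & 0.2097 & 0.2499\\
Regular & 1 & $\Delta\le15$ & 0.0264 & 0.0272\\
Regular & 2 & $\Delta\le7$ & 0.0626 & 0.0669\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical Properties of the Ideal Circuit}\label{sec:math}

We state the results here and complete their proofs in the Appendix.

\subsection{From Sorted Distributions to Surprisals}

For a distribution $p$ on a finite set, let
\[
f_p(s)=e^{-s}\,\#\{x:p(x)\ge e^{-s}\}.
\]
This is the density of $S+\mathcal E$, where $\mathcal E$ is an independent exponential variable of mean one.

\begin{lemma}[Sorted distance]\label{lem:sorted}
For distributions $p$ and $p'$ on the same finite set,
$\|\tilde p-\tilde p'\|_1=\|f_p-f_{p'}\|_1\le\|p-p'\|_1$.
\end{lemma}

\begin{proof}
The distance $\|p-p'\|_1$ is the integral over $z>0$ of the size of the symmetric difference of $\{p\ge z\}$ and $\{p'\ge z\}$. That size is at least the absolute difference of the two cardinalities. Equality holds after sorting, because the sets are then nested. Substitute $z=e^{-s}$.
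\end{proof}

\subsection{The Two-Number Description}

\begin{theorem}[Geometry of the embedding]\label{thm:main}
Assume generic angles and weak mixing. There are $c,C>0$ such that $cn\le v_G\le Cn$ for all large $n$ and all $G\in\G_n$. Uniformly over $G,G'\in\G_n$,
\begin{equation}\label{eq:main}
D(G,G')=\|\N_{h_G,v_G}-\N_{h_{G'},v_{G'}}\|_1+o(1).
\end{equation}
Moreover, each embedding has a universal shape:
\begin{equation}\label{eq:profile}
\int_0^\infty\Bigl|\tilde p_{\lceil y\rceil}(G)-\frac{\N_{h_G,v_G}(\log y)}{y}\Bigr|\,dy\to0 .
\end{equation}
\end{theorem}

Equation~\eqref{eq:profile} says that the entry of rank $y$ is, in the $L_1$ sense, $1/y$ times a slowly varying factor. This is a precise form of the Zipf-like profile observed in~\cite{quic}.

\emph{Proof sketch.} Weak mixing makes the post-measurement state of a small set depend mostly on nearby outcomes. Stein's method then shows that $S$ is Gaussian on all sufficiently long scales. This does not yet control $D$, since $S$ could lie near a lattice. However, the joint law of two adjacent bits is independent of distant outcomes. A lattice conditional law on a surrounding block would make both a bias and a covariance rational functions of one number. At generic angles these are algebraically independent. Adding the contributions of many distant blocks then removes all structure on short scales.

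\subsection{Consequences for Graph Separation}\label{sec:consequences}

This subsection keeps the hypotheses of Theorem~\ref{thm:main}.

\begin{corollary}[Edit threshold]\label{cor:edit}
If $G,G'\in\G_n$ differ in $k$ edges, then $D(G,G')\le Ck/\sqrt n+o(1)$.
\end{corollary}

A CFI twist removes two edges and adds two, so CFI pairs have distance $o(1)$. Base graphs of degree at most three give CFI graphs of degree at most three. These fall within Table~\ref{tab:range} at both $r=1$ and $r=2$.

\begin{corollary}[Capacity]\label{cor:capacity}
Fix $0<\varepsilon<2$. For large $n$, any subset of $\G_n$ with pairwise distances at least $\varepsilon$ has at most $C\sqrt n/\varepsilon^2$ elements.
\end{corollary}

\begin{proposition}[Sharpness]\label{prop:sharp}
Suppose $\{1,2\}\subseteq\mathcal D$, and exclude a further null set of angles. For each $\varepsilon<2$ and all large $n$, the class $\G_n$ contains $\Omega(\sqrt n)$ graphs at pairwise distance at least $\varepsilon$. Two of them differ in $O(\sqrt n)$ edges.
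\end{proposition}

The collapse also affects graphs that are not small edits of each other.

\begin{corollary}[Random regular graphs]\label{cor:random}
Let $\mathcal D=\{\Delta\}$ with $\Delta\ge3$. For independent uniform $G,G'\in\G_n$, with $\Delta n$ even, $D(G,G')\to0$ in probability.
\end{corollary}

\subsection{A Pair That Does Not Collapse}

Some condition on the angles is necessary. Take $r=1$ and all three angles equal to $\pi/2$. Up to a phase, $R_{ZZ}(\pi/2)$ is a controlled-$Z$ gate followed by a phase gate on each end. On a 2-regular graph, the circuit therefore measures the graph state in the $X$ basis, up to relabeling outcomes. The output is uniform on an affine space whose codimension is the nullity of the adjacency matrix over $\mathbb F_2$.

The CFI pair over the cycle $C_\ell$ consists of $2C_{3\ell}$ and $C_{6\ell}$. For even $\ell$ the nullities are $4$ and $2$, so $D=3/2$ at every size.

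\section{Properties Under Readout Noise}\label{sec:noise}

Let $p^\eta$ be the output after each bit is flipped independently with probability $\eta$. Let $D_\eta$ be the corresponding sorted distance.

\begin{theorem}[Collapse without weak mixing]\label{thm:noise}
Let $\mathcal D$ and $r$ be arbitrary. Let the angles be either generic or positive rational numbers. For all $\eta\in(0,\frac12)$ outside a countable set, and every fixed $k$,
\[
D_\eta(G,G')\to0
\]
uniformly over $G,G'\in\G_n$ that differ in at most $k$ edges.
\end{theorem}

The theorem applies to the published triple $(2.875,2.0,0.1)$ and to CFI pairs over any bounded-degree family of connected base graphs.

\emph{Proof sketch.} The second derivative of the entropy along the noise flow bounds the total squared interaction between pairs of bits. Raising $\eta$ by at most $O(n^{-3/4})$ barely changes the output, but reaches a rate at which most pairs barely interact. Randomly chosen blocks are then almost conditionally independent, and the short-scale argument applies. A bounded edit moves the surprisal by $O(1)$, which a density without short-scale structure cannot register.

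\section{Discussion}\label{sec:discussion}

For labeled distributions, the distance created by a local edit cannot decrease when more qubits are retained. Our results show that sorting removes this persistence. The loss is present in the exact probabilities, so more shots do not repair it. Keeping only the head of the sorted vector can only decrease the distance further. An embedding meant to detect local structure at scale should therefore keep some information about the bitstrings, as the invariants of~\cite{beasley} do.

\textbf{Limitations.} We prove no convergence rate, so the theorems do not decide the experiments of~\cite{quic} at 66 qubits or fewer. Theorem~\ref{thm:main} covers almost every triple near the published one, but not that rational triple itself. Theorem~\ref{thm:noise} covers it, but only for bounded edits and positive noise. Unbounded degrees and layout-dependent hardware noise are not treated.

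\textbf{Future work.} The main open question is whether bounded edits are invisible at all generic angles when $\eta=0$. It would also be useful to know whether~\eqref{eq:main} survives long-range measurement-induced entanglement.

\section{Conclusion}

At fixed resolution, under weak mixing and at generic angles, the sorted QuIC distribution of a large bounded-degree graph is described by its entropy and varentropy. This fixes the scale of visible edits and the number of separable graphs at order $\sqrt n$. With readout noise, bounded edits disappear for every degree bound and repetition count.

\appendices

\section{Mathematical Proofs}

\subsection{Light Cones and Edits}

Let $A^{[k]}$ be the set of vertices within distance $k$ of $A$. The gates of an entangling layer commute. Hence, if $O$ is supported on $A$, then $U^\dagger OU$ and $UOU^\dagger$ are supported on $A^{[r]}$ and depend only on the gates inside that set. In particular, observables at distance greater than $2r$ are independent in $\psi$.

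Each $p(x)$ is a Laurent polynomial over $\Q(\I)$ in $e^{\I\tenc/2\Delta}$, $e^{\I\tent/2}$, and $e^{\I\tmix/2}$. So a rational polynomial relation among probabilities that holds at generic angles holds identically. Setting $\tmix=0$ shows that $p(x)$ is not identically zero. Thus $p>0$ at generic angles.

For $A\subseteq V$, put $\xi_A=-\log p(X_A\mid X_{A^c})$. Then $S-\xi_A$ is the surprisal of $X_{A^c}$. Under any conditioning, the surprisal of $|A|$ bits exceeds $s$ with probability at most $2^{|A|}e^{-s}$. Therefore
\begin{equation}\label{eq:moment}
\|\xi_A\|_{L^4}\le C(|A|+1).
\end{equation}

\begin{lemma}[Edits]\label{lem:edit}
If $G,G'\in\G_n$ differ in $k$ edges, their surprisals can be coupled with $\|S-S'\|_{L^2}\le Ck$. The same holds under readout noise.
\end{lemma}

\begin{proof}
Let $T$ be the set of endpoints of the edited edges. The set $A=T^{[r]}$ is the same in both graphs, and $|A|\le Ck$. The light cone of $A^c$ avoids $T$, so it contains the same gates in both circuits. The two outputs therefore have the same marginal on $A^c$, with or without noise. Couple them to agree there. Then $S-S'=\xi_A-\xi'_A$, and \eqref{eq:moment} applies.
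\end{proof}

\subsection{Conditional Laws Avoid Lattices}

\begin{lemma}\label{lem:alg}
For an edge $ij$ and the ideal output, put $z=1-2\Pr(X_i=1)$ and $\Gamma=\Cov(X_i,X_j)$.
\begin{enumerate}
\item[(a)] At generic angles, $z$ and $\Gamma$ are algebraically independent.
\item[(b)] At generic or positive rational angles, $z\ne0$ and $\Gamma/z^2$ is transcendental.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $\Gamma$ does not vanish identically along the ray through any positive triple. Multiply $\tenc$ and $\tmix$ by $\epsilon$, and write $\gamma$ for the entangling angle. Then $\psi(x)=O(\epsilon^{|x|})$, where $|x|$ is the Hamming weight. At leading order, each one in $x$ comes from a single flip.

Let $s_i\in\{0,\dots,r\}$ count the entangling layers after the flip of $i$. The flip has amplitude $-\I\epsilon\phi_i/2$ if $s_i=r$, and $-\I\epsilon\tmix/2$ otherwise. Normalize these weights, so that $s_i$ and $s_j$ become independent random variables with full support. Put $Y=d_is_i+d_js_j$ and $m=\min(s_i,s_j)$.

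Up to a global phase, an entangling layer multiplies a basis state by $e^{\I\gamma}$ for each cut edge. Hence, for some $c>0$,
\[
\Gamma=c\,\epsilon^4\bigl(|\E e^{\I\gamma(Y-2m)}|^2-|\E e^{\I\gamma Y}|^2\bigr)+O(\epsilon^5).
\]
The bracket equals $4\gamma^2\Cov(Y-m,m)+O(\gamma^4)$, and
\[
Y-m=(d_i-1)s_i+(d_j-1)s_j+\max(s_i,s_j).
\]
The first two terms have nonnegative covariance with $m$, by monotonicity. The last has positive covariance. Indeed, the maximum and minimum have the same sum and product as $s_i$ and $s_j$, while $\E m<\min(\E s_i,\E s_j)$.

Also, $\Gamma$ vanishes at $\gamma=0$ and is even in $\gamma$. Evenness holds because complex conjugation negates all three angles, conjugation by $Z^{\otimes n}$ negates the other two, and neither changes $p$. So $\Gamma=\epsilon^4\gamma^2(c'+o(1))$ near the origin, with $c'>0$. This proves the claim.

For (a), suppose $F(z,\Gamma)=0$ for a nonzero rational polynomial $F$. The relation holds identically in the angles. Since $\Gamma\not\equiv0$, we may cancel powers of $\Gamma$ and assume $F(\cdot,0)\not\equiv0$. At $\tmix=0$ we have $z=\cos\phi_i$ and $\Gamma=0$ for every $\tenc$, a contradiction.

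The generic case of (b) follows from (a). For a positive rational triple $\theta$, consider the angles $\tau\theta$. For a suitable integer $M$, both $z$ and $\Gamma$ are Laurent polynomials over $\Q(\I)$ in $e^{\I\tau/M}$. At $\tau=0$ they equal $1$ and $0$. By the claim, $\Gamma/z^2$ is a nonconstant rational function. Since $e^{\I/M}$ is transcendental by Lindemann's theorem, (b) follows.
\end{proof}

Only finitely many pairs $(z,\Gamma)$ occur for given $\mathcal D$, $r$, and angles. Noise replaces such a pair by $(\lambda z,\lambda^2\Gamma)$, where $\lambda=1-2\eta$. Under (b), this pair is algebraically independent whenever $\lambda$ is transcendental over $\Q(z,\Gamma)$. We discard the countably many other rates. This is the exceptional set in Theorem~\ref{thm:noise}.

For each vertex $i$, fix a neighbor $j$ and define the \emph{block} $B_i=\{i\}^{[2r+1]}$. Call a law $\nu$ on $\{0,1\}^{B_i}$ \emph{admissible} if its marginal on $\{i,j\}$ is that of the output. The pair $(X_i,X_j)$ is independent of all outcomes outside $B_i$. So conditioning $X_{B_i}$ on any of those outcomes gives an admissible law.

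\begin{lemma}[No lattice]\label{lem:lattice}
Consider the ideal output at generic angles, or a noisy output as in Theorem~\ref{thm:noise}. For each compact $T\subset\mathbb R\setminus\{0\}$ there is $\delta>0$ such that every admissible $\nu$ satisfies
\[
\sup_{t\in T}\Bigl|\sum_y\nu(y)^{1+\I t}\Bigr|\le1-\delta,\qquad
\Var_\nu(\log\nu)\ge\delta .
\]
The bounds persist if the noise rate is perturbed sufficiently little.
\end{lemma}

\begin{proof}
The admissible laws form a finite union of compact sets. Both expressions are continuous on the probability simplex, with zero entries contributing zero. It therefore suffices to exclude modulus one and variance zero.

If the modulus is one at $t$, then all ratios of nonzero entries of $\nu$ are integer powers of $\beta=e^{2\pi/t}$. If the variance is zero, the same is true with $\beta=1$. In either case every entry of $\nu$ lies in $\Q(\beta)$, a field of transcendence degree at most one. The bias of $X_i$ and its covariance with $X_j$ then lie in this field, contradicting their algebraic independence. Compactness also gives the last assertion, after decreasing $\delta$.
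\end{proof}

\subsection{Smoothness on Short Scales}

Fix a real even Schwartz function $\chi$ whose Fourier transform has compact support and equals one near zero. Put $\chi_L(s)=\chi(s/L)/L$.

Say that a sequence of outputs \emph{decouples} if the following holds for every $m$, every $\varepsilon>0$, and all large $n$. There are disjoint blocks $B^1,\dots,B^m$ and admissible laws $\nu_l(\cdot\mid\bar x)$ such that $\|p-p'\|_1\le\varepsilon$, where
\begin{equation}\label{eq:decouple}
p'(x)=p(\bar x)\prod_{l=1}^m\nu_l(x_{B^l}\mid\bar x)
\end{equation}
and $\bar x$ denotes the bits outside the blocks.

\begin{lemma}[Smoothness]\label{lem:smooth}
If a sequence of outputs covered by Lemma~\ref{lem:lattice} decouples, then $\|f_p-\chi_L*f_p\|_1\to0$ for each fixed $L$.
\end{lemma}

\begin{proof}
Let $\mathrm e$ be the density of $\mathcal E$. We have $\|f_p-\chi_\ell*f_p\|_1\le\|\mathrm e-\chi_\ell*\mathrm e\|_1$, which tends to zero as $\ell\to0$. It remains to show $\|\zeta*f_p\|_1\to0$ for $\zeta=\chi_\ell-\chi_L$ with $\ell$ fixed. The transform $\hat\zeta$ has compact support avoiding zero.

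Under $p'$ and given $\bar x$, the surprisal is a constant plus $m$ independent block surprisals, with laws $\mu_1,\dots,\mu_m$. On the support of $\hat\zeta$, Lemma~\ref{lem:lattice} gives $|\hat\mu_l|\le1-\delta$. Also $|\hat\mu_l'|\le|B^l|\log2$. Cauchy--Schwarz and Plancherel give $\|u\|_1\le C(\|\hat u\|_2+\|\hat u'\|_2)$ for Schwartz functions $u$. Hence
\[
\|\zeta*\mu_1*\dots*\mu_m\|_1\le C_\zeta\,m(1-\delta)^{m-1}.
\]
Averaging over $\bar x$ gives the same bound for $\|\zeta*f_{p'}\|_1$. By Lemma~\ref{lem:sorted}, replacing $p'$ with $p$ costs at most $\varepsilon\|\zeta\|_1$. Let $m\to\infty$ and $\varepsilon\to0$.
\end{proof}

\subsection{Locality Under Weak Mixing}

From here through Section~\ref{app:cor}, assume the hypotheses of Theorem~\ref{thm:main}. Let $\rho_A$ be the pure state left on $A$ when all other qubits are measured. Put $W=A^{[R]}\setminus A$ and
\[
\rho_A^R=\E[\rho_A\mid X_W],\qquad \xi_A^R=-\log p(X_A\mid X_W).
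\]
Thus $\rho_A^R$ is the state of $A$ after measuring only $W$. On matrices, $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\begin{lemma}[Locality]\label{lem:local}
For each bound on $|A|$ there is a sequence $\epsilon_R\to0$, independent of the graph, such that
\[
\E\|\rho_A-\rho_A^R\|_2\le\epsilon_R,\qquad
\|\xi_A-\xi_A^R\|_{L^2}\le\epsilon_R .
\]
\end{lemma}

\begin{proof}
\emph{Two copies.} Let $\psi_w=\langle w|_W\psi$, and let $\mathsf S$ swap two copies of $A$. Given $X_W=w$,
\[
\|(1-\mathsf S)\psi_w^{\otimes2}\|^2=2p(w)^2\bigl(1-\tr(\rho_A^R)^2\bigr).
\]
Since $\rho_A$ is pure, it follows that
\begin{align}
\E\|\rho_A-\rho_A^R\|_2^2&=\E\bigl[1-\tr(\rho_A^R)^2\bigr]\notag\\
&\le\sum_w\|(1-\mathsf S)\psi_w^{\otimes2}\|.\label{eq:swap}
\end{align}

\emph{Histories.} Record the basis values of vertex $i$ during the entangling layers as $\sigma_i=(s_1,\dots,s_r)$. Write $M=R_X(\tmix)$ and $e_i=R_X(\phi_i)|0\rangle$. Then
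\begin{gather*}
\psi(x)=\sum_\sigma\prod_i\omega_i(x_i,\sigma_i)\prod_{ij\in E}c(\sigma_i,\sigma_j),\\
\omega_i(x_i,\sigma_i)=M_{x_is_r}M_{s_rs_{r-1}}\cdots M_{s_2s_1}e_i(s_1),
\end{gather*}
where $c$ is the product of the $r$ phases on an edge. We have
\begin{align}
\sum_{x_i,\sigma_i}|\omega_i(x_i,\sigma_i)|^2&=1,\label{eq:agree}\\
\sum_{x_i}\sum_{\sigma_i\ne\sigma_i'}|\omega_i(x_i,\sigma_i)\,\omega_i(x_i,\sigma_i')|&\le q.\label{eq:disagree}
\end{align}
The first identity follows from unitarity. The second sum equals $\bigl\||M|^r|e_i|\bigr\|^2-1$, with entrywise absolute values. The matrix $|M|$ has eigenvectors $(1,\pm1)/\sqrt2$ and squared eigenvalues $1\pm b$. The squared components of $|e_i|$ along them are $(1\pm|\sin\phi_i|)/2$. This gives \eqref{eq:disagree}.

\emph{Cancellation.} Expand $\psi_w^{\otimes2}$ over pairs $(\sigma,\sigma')$. Let $K\subseteq W$ contain the vertices reachable from $A$ through vertices of $W$ at which $\sigma$ and $\sigma'$ disagree. Let $\partial K$ contain the vertices of $W\setminus K$ adjacent to $A\cup K$. A possible value of $K$ occurs exactly when the histories disagree throughout $K$ and agree throughout $\partial K$.

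If $|K|<R$, every neighbor of $A\cup K$ lies in $Q=A\cup K\cup\partial K$. Exchange $\sigma$ and $\sigma'$ on $A\cup K$. This preserves $K$ and the product of all edge phases. It preserves the factors on $K$, where both copies have the same outcome, and it swaps the two vectors on $A$. So the sum of these terms is annihilated by $1-\mathsf S$.

\emph{Remaining terms.} Fix $K$ with $|K|\ge R$, and fix both histories on $Q$. In either copy, summing over the other histories gives the state of the circuit on $V\setminus Q$, with extra $R_Z$ gates supplied by the fixed neighbors. This is a unit vector. By Cauchy--Schwarz, summing the product of the two norms over outcomes on $W\setminus Q$ gives at most one.

Now sum over histories and outcomes on $Q$. By \eqref{eq:agree} and \eqref{eq:disagree}, each vertex of $\partial K$ contributes one and each vertex of $K$ at most $q$. The set $A$ contributes at most $4^{r|A|}$. So \eqref{eq:swap} is at most
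\[
2\cdot4^{r|A|}\sum_{|K|\ge R}q^{|K|}.
\]

Choose $q<q'<q_\Delta$. There is $T>0$ with $q'(1+T)^{\Delta-1}\le T$: take $T=1/(\Delta-2)$ if $\Delta\ge3$, and $T=q'/(1-q')$ if $\Delta=2$. By induction on depth, the generating function at $q'$ of nonempty rooted subtrees of the $(\Delta-1)$-ary tree is at most $T$. Each possible $K$ has a spanning forest hanging from $A$. Hence $\sum_Kq'^{|K|}\le(1+T)^{\Delta|A|}$, and \eqref{eq:swap} is $O((q/q')^R)$.

\emph{Surprisals.} Let $\nu$ and $\nu^R$ be the diagonals of $\rho_A$ and $\rho_A^R$. Then
\[
\E\bigl|e^{\xi_A-\xi_A^R}-1\bigr|=\E\|\nu-\nu^R\|_1\to0
\]
as $R\to\infty$. So $\xi_A-\xi_A^R\to0$ in probability, uniformly over graphs. Both variables obey \eqref{eq:moment}, which gives convergence in $L^2$.
\end{proof}

The ideal output therefore decouples. For large $n$, choose $m$ blocks at pairwise distance greater than $R$, and let $\nu_l$ be the diagonal of $\rho_{B^l}^R$. Expand $p$ by the chain rule, starting with $\bar X$. The factor for $B^l$ is the conditional expectation of the diagonal of $\rho_{B^l}$ given $\bar X$ and the earlier blocks. By Jensen's inequality, it is within $C\epsilon_R$ of $\nu_l$ in mean $L_1$ distance. Replacing the factors one at a time gives $\|p-p'\|_1\le Cm\epsilon_R$.

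\subsection{Normal Approximation on Long Scales}

Write $h=h_G$ and $v=v_G$, and regard functions of $x$ as diagonal operators.

\begin{lemma}\label{lem:lower}
For large $n$, $v\ge cn$.
\end{lemma}

\begin{proof}
For a density matrix $\rho$ on a block, define the Hermitian matrix
\[
J(\rho)_{yy'}=\I\rho_{yy'}\log(\rho_{yy}/\rho_{y'y'}).
\]
Because $|\rho_{yy'}|^2\le\rho_{yy}\rho_{y'y'}$, the map $J$ extends continuously to all density matrices. If $\rho$ is pure with diagonal $\nu$, then $\tr J(\rho)^2=2\Var_\nu(\log\nu)$. By Lemma~\ref{lem:lattice}, $\tr J(\rho_{B_i})^2\ge2\delta$.

Let $O_i$ act on $B_i$ as $J(\rho_{B_i}^R)$, controlled by the bits in $B_i^{[R]}\setminus B_i$. Expanding over the bits outside $B_i$ gives
\[
\langle\psi,\I[S,O_i]\psi\rangle=\E\tr\bigl(J(\rho_{B_i}^R)J(\rho_{B_i})\bigr).
\]
By Lemma~\ref{lem:local} and uniform continuity, this is at least $\delta$ for a fixed large $R$. The $O_i$ are bounded and local, so $O=\sum_iO_i$ has variance at most $Cn$ in $\psi$. The uncertainty relation gives
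\[
\delta n\le\langle\psi,\I[S,O]\psi\rangle\le2\sqrt{Cnv}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stein}
We have $v\le Cn$. Moreover, let $Z\sim\N_{h,v}$. For large $n$, every $R$, and every bounded smooth $u$,
\[
|\E u(S)-\E u(Z)|\le C\epsilon_R\|u\|_\infty+C_R\|u'\|_\infty .
\]
\end{lemma}

\begin{proof}
The commuting projectors $P_i=U|1\rangle\langle1|_iU^\dagger$ annihilate $\psi$ and are supported on $A_i=\{i\}^{[r]}$. Their sum $\Ham$ is conjugate under $U$ to the Hamming-weight operator. So it has an inverse of norm one on $\psi^\perp$.

Put $F=S-h$, $b_i=P_iF\psi$, and $a_i=\Ham^{-1}b_i$. For every $A\supseteq A_i$ we have $b_i=P_i\xi_A\psi$, because $P_i$ commutes with $F-\xi_A$. Thus $\|a_i\|\le\|b_i\|\le C$. Since $F\psi\perp\psi$, every real function $g$ satisfies
\begin{equation}\label{eq:ibp}
\E[Fg(F)]=\sum_i\langle a_i,P_i\,g(F)\psi\rangle .
\end{equation}
In particular, $v=\sum_i\langle a_i,b_i\rangle\le Cn$.

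Define $b_i^R=P_i\xi_{A_i}^R\psi$ and $a_i^R=\Ham^{-1}b_i^R$. They are within $\epsilon_R$ of $b_i$ and $a_i$. Hence
\begin{equation}\label{eq:localvar}
v=\sum_i\langle a_i^R,b_i^R\rangle+O(n\epsilon_R),
\end{equation}
where the $i$th term depends only on the gates inside $\{i\}^{[R+2r]}$.

The vector $U^\dagger b_i^R$ has all qubits outside $\{i\}^{[R+2r]}$ in state $|0\rangle$. So does $U^\dagger a_i^R$, since $U^\dagger\Ham U$ is diagonal. Put $T_i=\{i\}^{[R+3r]}$ and $F_i=F-\xi_{T_i}$. The light cone of a function of $F_i$ avoids $\{i\}^{[R+2r]}$. Therefore
\begin{equation}\label{eq:factor}
\langle a_i^R,g'(F_i)b_i^R\rangle=\langle a_i^R,b_i^R\rangle\,\E g'(F_i).
\end{equation}

Expand $g(F)$ about $F_i$. Since $P_i$ commutes with $F_i$, the moment bound \eqref{eq:moment} gives
\begin{align*}
\|P_ig(F)\psi-g'(F_i)b_i\|&\le C_R\|g''\|_\infty,\\
|\E g'(F_i)-\E g'(F)|&\le C_R\|g''\|_\infty .
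\end{align*}
Combining these with \eqref{eq:ibp}--\eqref{eq:factor} yields
\[
|\E[Fg(F)-vg'(F)]|\le Cn\epsilon_R\|g'\|_\infty+C_Rn\|g''\|_\infty .
\]
The Stein equation $vg'(s)-sg(s)=u(h+s)-\E u(Z)$ has a solution with $\|g'\|_\infty\le4\|u\|_\infty/v$ and $\|g''\|_\infty\le2\|u'\|_\infty/v$. This is \cite[Lemma~2.4]{cgs} after rescaling. Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The variance bounds are proved above. Write $\N=\N_{h,v}$. Convolving a function bounded by one with $\chi_L$ and a probability density gives a function bounded by $C$, with derivative bounded by $C/L$. By duality, Lemma~\ref{lem:stein} gives
\[
\|\chi_L*f_p-\chi_L*\mathrm e*\N\|_1\le C\epsilon_R+C_R/L .
\]
Also $\|\chi_L*\mathrm e*\N-\N\|_1\le C(L+1)/\sqrt v$. Apply Lemma~\ref{lem:smooth} along an arbitrary sequence of graphs. Let $n$, then $L$, then $R$ tend to infinity. We obtain $\|f_p-\N\|_1\to0$, and Lemma~\ref{lem:sorted} gives \eqref{eq:main}.

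The integral in \eqref{eq:profile} is the area of the symmetric difference of the regions under two graphs. Use coordinates $(t,u)$ for the point with abscissa $e^t$ and height $e^{-t-u}$. The area element is $e^{-u}\,dt\,du$, and the regions become
\[
\{e^{-u}\le f_p(t+u)\}\quad\text{and}\quad\{e^{-u}\le\N(t)\}.
\]
The first differs from $\{e^{-u}\le\N(t+u)\}$ by area $\|f_p-\N\|_1$. At fixed $u$, this intermediate region and the second region are intervals shifted by $u$. Both are empty if $u<u_0=\frac12\log(2\pi v)$. They therefore differ by area at most $\int_{u_0}^\infty2ue^{-u}\,du=o(1)$. \hfill$\square$

\subsection{Proofs of the Consequences}\label{app:cor}

Differentiating the normal density in its mean and standard deviation gives
\begin{equation}\label{eq:gauss}
\|\N_{h,v}-\N_{h',v'}\|_1\le\frac{|h-h'|+2|\sqrt v-\sqrt{v'}|}{\min(\sqrt v,\sqrt{v'})}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:edit}]
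By Lemma~\ref{lem:edit}, the means and standard deviations of the surprisals differ by at most $Ck$. Apply \eqref{eq:main} and \eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
The point $(h_G,\sqrt{v_G})$ lies in $[0,n\log2]\times[\sqrt{cn},\sqrt{Cn}]$. Cover this rectangle by $O(\sqrt n/\varepsilon^2)$ squares whose side is a small multiple of $\varepsilon\sqrt n$. For large $n$, two graphs in one square have distance below $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $G_k$ have $\lfloor n/6\rfloor$ components on three vertices, of which $k$ are paths and the rest triangles. On the remaining vertices place a fixed subdivided star of maximum degree $\Delta$. Entropy is additive over components, so $h_{G_k}=h_{G_0}+k\alpha$. Here $\alpha$ is the entropy of a path component minus that of a triangle.

Suppose $\alpha\ne0$, and let $k$ run over multiples of $\lceil K\sqrt n\rceil$. Since all variances are at most $Cn$, \eqref{eq:main} makes the pairwise distances exceed $\varepsilon$ once $K$ is large. Consecutive graphs differ in $\lceil K\sqrt n\rceil$ edges.

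It remains to show that $\alpha\ne0$ almost everywhere. At $\tmix=0$,
\[
\alpha=2H_2\bigl(\sin^2(\tenc/2\Delta)\bigr)-2H_2\bigl(\sin^2(\tenc/\Delta)\bigr),
\]
where $H_2$ is the binary entropy. For all but countably many $\tenc$, this is nonzero and all component probabilities $p_l$ are positive there. Fix such a $\tenc$ and any $\tent$. As a function of $\tmix$, we have $\alpha=\sum_l\pm p_l\log p_l$, where the $p_l$ are trigonometric polynomials.

If $\alpha$ had uncountably many zeros, analyticity would make it vanish on an interval. Continue this identity to $\tmix=0$ along a complex path avoiding the zeros of the $p_l$. Each logarithm changes from its real branch by an imaginary constant. Taking real parts gives $\alpha=0$ at $\tmix=0$, a contradiction. Fubini's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Generate a multigraph by ordering $N=\Delta n$ half-edges uniformly and pairing consecutive ones. With probability bounded away from zero it is simple, and it is then uniform~\cite{bollobas}. The expected number of cycles of each fixed length is bounded. So, with high probability, all but $o(n)$ balls of any fixed radius are trees. Equation~\eqref{eq:localvar} gives $(v_G-v_{G'})/n\to0$ in probability.

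Define the circuit on multigraphs with $\phi_i=\tenc$ and one gate per non-loop edge. The proofs of Lemmas~\ref{lem:edit} and~\ref{lem:local} apply unchanged. Transposing two half-edges switches at most two edges, and so changes $h$ by at most $C$.

Let $T$ be the endpoints of the switched edges, and put $A=T^{[r]}$. The marginals on $A^c$ agree, so the change in $h$ is the change in $\E\xi_A$. For a uniform transposition, with probability $1-o(1)$, the set $T^{[R+2r]}$ induces two disjoint regular trees both before and after the switch. In that case $\E\xi_A^R$ is unchanged, and $h$ changes by at most $2\epsilon_R$. Since $R$ is arbitrary, the mean squared change in $h$ tends to zero.

The uniform random-transposition walk has spectral gap $2/(N-1)$~\cite{diaconis}. Hence $\Var h$ is at most $(N-1)/4$ times the mean squared change, which is $o(n)$. Conditioning on simplicity preserves $(h_G-h_{G'})/\sqrt n\to0$ in probability. Apply \eqref{eq:main} and \eqref{eq:gauss}.
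\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

We no longer assume weak mixing.

\emph{Most pairs barely interact.} Let $x^i$ be $x$ with bit $i$ flipped, and put $\mathcal L_if(x)=f(x^i)-f(x)$. The distribution $p_t=\exp(t\sum_i\mathcal L_i)p$ is the output at noise rate $(1-e^{-2t})/2$. Let $t_0$ correspond to $\eta$.

For $t\ge t_0$, the ratios $p_t(x^i)/p_t(x)$ lie between $\eta/(1-\eta)$ and its reciprocal. The entropy $h(t)$ therefore satisfies $|h'(t)|\le Cn$. Moreover, $-h''(t)=\sum_{i,j}I_{ij}$, where
\[
I_{ij}=\sum_x\Bigl[(\mathcal L_i\mathcal L_jp_t)\log p_t+\frac{(\mathcal L_ip_t)(\mathcal L_jp_t)}{p_t}\Bigr].
\]
The diagonal terms are bounded. For $i\ne j$, put
\[
\kappa_{ij}(x)=\frac{p_t(x)\,p_t(x^{ij})}{p_t(x^i)\,p_t(x^j)} .
\]
The first part of $I_{ij}$ equals $\E\log\kappa_{ij}$, because the $\mathcal L_i$ are self-adjoint. The second equals $\E[1/\kappa_{ij}]-1$, because $\kappa_{ij}(x^{ij})=\kappa_{ij}(x)$. Since $\kappa_{ij}$ is bounded above and below,
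\[
I_{ij}=\E[\log\kappa_{ij}+1/\kappa_{ij}-1]\ge c\,\E\log^2\kappa_{ij}.
\]
Integrate over $[t_0,t_0+n^{-3/4}]$. Some $t$ in this interval satisfies
\begin{equation}\label{eq:pairs}
\sum_{i\ne j}\E\log^2\kappa_{ij}\le Cn^{7/4}.
\end{equation}
Pinsker's inequality, applied to the two noise patterns, gives $\|p_t-p^\eta\|_1\le C\sqrt n\,(t-t_0)=o(1)$.

\emph{Decoupling.} Fix $m$, and choose $m$ block centers independently and uniformly. The blocks are disjoint with probability $1-o(1)$. Each vertex lies in boundedly many blocks $B_i$. By \eqref{eq:pairs}, we can therefore fix disjoint blocks for which $\sum\E\log^2\kappa_{ij}=o(1)$, where the sum is over $i,j$ in different blocks.

Let $M(\bar x)$ be the maximum of $|\log\kappa_{ij}(y,\bar x)|$ over these pairs and over all assignments $y$ to the blocks. Each $y$ has conditional probability at least a constant $c_m>0$. Hence $\E M^2=o(1)$.

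Telescoping over single flips shows that $\log p_t(y,\bar x)$ is within $C_mM(\bar x)$ of a sum of functions of one block each. So the conditional law of $y$ is within $C_m'M(\bar x)$ in $L_1$ of a product over blocks. It is then within $(m+1)C_m'M(\bar x)$ of the product of its own block marginals. These marginals are admissible, so $p_t$ decouples.

\emph{Conclusion.} Lemma~\ref{lem:smooth} applies to $p_t$, since its noise rate tends to $\eta$. By Lemma~\ref{lem:sorted}, the conclusion transfers to $p^\eta$. Thus the densities $f$ and $f'$ of the two noisy outputs are within $o(1)$ of $\chi_L*f$ and $\chi_L*f'$. The coupling of Lemma~\ref{lem:edit} gives
\[
\|\chi_L*f-\chi_L*f'\|_1\le\|\chi_L'\|_1\,\E|S-S'|\le Ck/L .
\]
Hence $\limsup D_\eta(G,G')\le Ck/L$ along every sequence of pairs as in the theorem. Let $L\to\infty$. \hfill$\square$

\end{document}
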